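# Two Thresholds for Spectral Initialization in STFT Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-convex algorithms that recover a signal from the magnitude of its short-time Fourier transform (STFT) are often started at the dominant eigenvector of a matrix built from the data. We ask how long the window must be for this to work on real signals of length $N$. We first prove a general lower bound for Gaussian signals. If a band matrix depends on the signal locally, with range $o(N^{3/4})$, and homogeneously, with fixed positive degree, then its dominant eigenvector is asymptotically orthogonal to the signal. The least-squares initialization of Bendory, Eldar and Boumal, with maximal overlap and an admissible window of length $W\le N/4$, attains this threshold. We then show that its STFT *phases* have a much lower threshold. For Gaussian signals and rectangular windows, they are asymptotically exact if and only if $W/\log N\to\infty$, and we find the order of their error between the two thresholds. In that range, one Griffin–Lim iteration maps a vector almost orthogonal to the signal to an almost exact estimate. For real signals with nearly uniform local energy, the phases also tolerate banded perturbations of the matrix of small constant relative norm, regardless of the spectral gap.

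## I. Introduction

In ptychography, laser pulse characterization and audio processing, one observes only the Fourier magnitudes of overlapping pieces of a signal. For a window $g$ of length $W$ and maximal overlap, the data are $Z=|Vx|^2$, where

$$Vx[m,k]=\sum_{n=0}^{N-1}x_n\,g_{m-n}\,e^{-2\pi \mathrm i kn/N},\qquad m,k\in\mathbb Z_N .$$

Bendory, Eldar and Boumal [1] proposed a two-stage approach to recovering $x$. A least-squares (LS) problem yields the $2W-1$ central diagonals of $xx^*$, and the principal eigenvector $x_0$ of this band matrix is the initial guess. It is then refined in one of two ways. Empirical risk (ER) minimization starts from $x_0$ itself. Non-Convex PhaseCut (NCPC), like the Griffin–Lim algorithm [2], uses only the phases of $Vx_0$.

The guarantee for this initialization [1, Theorem VI.1] assumes $\|x\|_\infty^2\le B\|x\|^2/N$ with $B\le N/(2(N-2W+1))$. It is therefore void when $W\le N/4$. For the Gaussian signals in the experiments of [1], it requires $W\ge(1/2-o(1))N$. The paper closes by asking for a theory that places the initial guess inside the basin of attraction.

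We determine how far this guarantee can be extended for real signals. For Gaussian signals, $x_0$ is accurate when $W\gg N^{3/4}$ and asymptotically orthogonal to $x$ when $W\ll N^{3/4}$. The failure is shared by the dominant eigenvector of *every* local matrix that is homogeneous of positive degree, including the Wirtinger flow matrix [3]. For the phases of $Vx_0$, however, $W\gg\log N$ suffices, and with a rectangular window this is also necessary. The two refinement methods of [1] thus receive starting points of very different quality from the same vector. These are limits of initialization methods: from noiseless data, other procedures recover a non-vanishing signal already for $W=2$ [1, Proposition III.4].

The closest work in phase retrieval is by Iwen, Preskitt, Saab and Viswanathan [4]. They normalize the entries of the same band matrix and prove robustness for complex signals through its relative spectral gap, which is of order $W^2/N^2$. Demanet and Jugnon [5] work with a data-weighted Laplacian. Section III explains why these two matrices escape our lower bound.

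The mechanism behind the lower bound is Anderson localization. The exponents $3/4$ and $2/3$ below are those suggested by the white-noise Schrödinger operator, whose ground state was studied by McKean [6] and by Dumaz and Labbé [7]. A transition governed by that operator was recently established for band random graphs, at bandwidth $n^{3/5}$ [8]. These works treat specific ensembles, whereas our lower bound assumes no formula for the matrix, and we do not use their results. We do borrow three ideas: the IMS localization formula [9], the discrete ground state representation [10], and anti-concentration by rescaling independent variables [11]. We know of no earlier analysis of the phases of $Vx_0$ for short windows.

Section II formulates the problem and Section III defines the class of initializations. Section IV states the results, which are proved in Section V. Section VI discusses what remains open. Lemmas are proved in the Appendix.

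Indices are taken modulo $N$, $|i-j|$ is the circular distance, and intervals are circular. Products of vectors are entrywise, $h(I)=\sum_{n\in I}h_n$, and $h_I$ is the restriction of $h$ to $I$. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm. We set $\operatorname{phase}(a)=a/|a|$ and $\operatorname{phase}(0)=0$. The letters $c,C$ are positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## II. Problem Formulation

Throughout, $x\in\mathbb R^N$ has no zero entries, $2\le W\le N/4$, and $g\ne0$ is real and supported on $\{0,\dots,W-1\}$. The *rectangular* window equals one on this set. A *Gaussian signal* is $x\sim\mathcal N(0,I)$.

For a window that is admissible in the sense of [1], the noiseless LS step returns

$$X_0[i,j]=\begin{cases}x_ix_j,&|i-j|<W,\\0,&\text{otherwise.}\end{cases}$$

For example, the rectangular window is admissible when $N$ is prime [1, Lemma III.3]. We take this formula as the definition of $X_0$. The *LS initialization* $x_0$ is its principal eigenvector, scaled so that $\|x_0\|=\|x\|$.

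**Definition II.1.** The distance and the phase error of an estimate $z$ are

$$d(z,x)=\min_\varphi\|z-e^{\mathrm i\varphi}x\|,\qquad d_{\rm ph}(z)=\min_\varphi\frac{\|Z^{1/2}\operatorname{phase}(Vz)-e^{\mathrm i\varphi}Vx\|_F}{\|Vx\|_F}.$$

Thus $d_{\rm ph}(x_0)$ is the error of the starting point of NCPC. Since $V^*V=N\|g\|^2I$, it also controls the first Griffin–Lim iterate $x_1=V^\dagger(Z^{1/2}\operatorname{phase}(Vx_0))$:

$$d(x_1,x)\le d_{\rm ph}(x_0)\,\|x\|.\tag{II.1}$$

Write $\rho_n=x_n^2$ and $\xi_n=\rho_n-1$.

**Definition II.2.** The signal is *$\delta$-balanced* if $|\xi(I)|\le\delta W$ for every interval $I$ of length at most $2W$.

## III. Local Spectral Initializations

### A. A General Class

**Definition III.1.** Let $R\ge1$ be an integer and let $p>0$. A measurable map from $x$ to a Hermitian matrix $M(x)$, nonzero for almost every $x$, is *$R$-local of degree $p$* if:

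1. $M_{ij}=0$ for $|i-j|\ge R$;
2. $M_{ij}$ depends only on the entries $x_n$ with $|n-i|\le R$;
3. $M(sx)=s^pM(x)$ for all $s>0$.

A *dominant eigenvector* is a unit eigenvector for an eigenvalue of largest modulus.

The matrix $X_0$ is $W$-local of degree 2, and so is every fixed nonzero Hermitian reweighting of its entries. If $Vx[m,k]=a_{m,k}^*x$, then $\sum Z[m,k]^{p/2}a_{m,k}a_{m,k}^*$ is $W$-local of degree $p$. The sum may be restricted to a larger hop size or to low frequencies. The choice $p=2$ gives the initialization of [3].

Both positivity of the degree and dominance of the eigenvalue will be needed. The matrix of signs of $X_0$, used in [4], has degree zero, and its principal eigenvector is $\operatorname{sign}(x)$. The Laplacian of [5], whose diagonal is corrected by local energies, is local of degree 2, but $x$ spans its kernel.

### B. The Envelope of the LS Initialization

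Let $D=2W-1$, and let $A_{ij}=1/D$ for $|i-j|<W$ and $A_{ij}=0$ otherwise. Then $X_0(xv)=D\,x\,A(\rho v)$ for every $v$. By the Perron–Frobenius theorem, the largest eigenvalue $D\lambda$ of $X_0$ is simple and dominant, and we may write

$$x_0=xv,\qquad v>0,\qquad A(\rho v)=\lambda v,\qquad \min A\rho\le\lambda\le\max A\rho.\tag{III.1}$$

We call $v$ the *envelope*. The distance $d(x_0,x)$ is small only if $v$ is nearly constant on the whole circle. For the phases it is enough that $v$ be nearly constant, in relative terms, within each window. This is the source of the two thresholds.

Define $\|h\|_\rho^2=\sum\rho_nh_n^2$ and

$$q=\rho\,(A\xi),\qquad \mathcal E(h)=\frac12\sum_{i,j}A_{ij}\rho_i\rho_j(h_i-h_j)^2,\qquad \Gamma=\lambda-\frac{\rho^TA\rho}{\|x\|^2}.$$

We have $\Gamma\ge0$, since the subtracted term is the Rayleigh quotient of $X_0/D$ at $x$. Pairing (III.1) with $\rho v$, and using $\|v\|_\rho=\|x\|$, gives the first of the identities

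$$(\lambda-1)\|x\|^2=\sum_nq_nv_n^2-\mathcal E(v),\qquad \Gamma=\lambda-1-\frac{\sum_nq_n}{\|x\|^2}.\tag{III.2}$$

The second follows from the definitions.

## IV. Theory

We begin with the lower bound.

**Theorem IV.1.** *Let $x$ be Gaussian, let $M$ be $R$-local of degree $p>0$, and suppose that $\tau=R^{4/3}/N\le e^{-2}$. Then any dominant eigenvector $u$ of $M(x)$ satisfies*

$$\mathbb E\,\frac{|u^*x|^2}{\|x\|^2}\le C_p\,\tau\log\frac1\tau,$$

*where $C_p$ depends only on $p$.*

*Proof:* See Section V-A. ∎

In particular, $d(x_0,x)/\|x\|\to\sqrt2$ in probability when $W=o(N^{3/4})$. The origin is a stationary point of the ER loss, at distance $\|x\|$ from the signal. Hence, with probability tending to one, no ball around $x$ on which gradient descent is guaranteed to succeed contains $x_0$.

The next result shows that the exponent $3/4$ is attained. It also gives the sharp form of [1, Theorem VI.1] for $W\le N/4$.

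**Theorem IV.2.** *(a) If $x$ is Gaussian, then $\mathbb E[d^2(x_0,x)/\|x\|^2]\le CN^3/W^4$.*

*(b) For every $B\ge1$,*

$$\sup\left\{\frac{d(x_0,x)}{\|x\|}:\ \|x\|_\infty^2\le\frac BN\|x\|^2\right\}\asymp\min\left\{1,\,(B-1)\frac{N^2}{W^2}\right\}.$$

*Proof:* See Section V-B. ∎

Thus a variation of order $W^2/N^2$ in the energy profile can spoil $x_0$. The phases obey a bound that does not involve $N/W$, even after a perturbation. Noise in the spectrogram perturbs the LS matrix only inside its band, and for real signals one may keep the real symmetric part of the result.

**Theorem IV.3.** *There is an absolute constant $c_0>0$ with the following property. Let $x$ be $\delta$-balanced. Let $\Delta$ be real and symmetric, with $\Delta_{ij}=0$ for $|i-j|\ge W$ and $\|\Delta\|\le\eta W$. If $0<\delta+\eta\le c_0$, then the largest eigenvalue of $X_0+\Delta$ is simple, and its eigenvector $z$ satisfies*

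$$d_{\rm ph}^2(z)\le C(\delta+\eta).$$

*Conversely, for the rectangular window and $CW^2/N^2\le\delta\le c_0$, some $\delta$-balanced signal has $d_{\rm ph}^2(x_0)\ge c\delta$.*

*Proof:* See Section V-C. ∎

Since $\|X_0\|\asymp W$, the parameter $\eta$ is a relative noise level. Our last theorem gives the threshold and the rate for the phases of a typical signal.

**Theorem IV.4.** *Let $x$ be Gaussian, let the window be rectangular, and let $W=W(N)$ with $N\to\infty$.*

*(a) $\mathbb E\,d_{\rm ph}^2(x_0)\to0$ if and only if $W/\log N\to\infty$.*

*(b) If $W/\log N\to\infty$ and $W/N^{3/4}\to0$, then for all large $N$,*

$$\mathbb E\,d_{\rm ph}^2(x_0)\asymp\left(\frac{\log(N/W^{4/3})}{W}\right)^{2/3}.$$

*The sufficiency in (a) and the upper bound in (b) hold for every window.*

*Proof:* See Section V-D. ∎

Theorems IV.1 and IV.4, together with (II.1), give the following.

**Corollary IV.5.** *If $x$ is Gaussian, $W/\log N\to\infty$ and $W/N^{3/4}\to0$, then in probability*

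$$d(x_0,x)/\|x\|\to\sqrt2\qquad\text{and}\qquad d(x_1,x)/\|x\|\to0 .$$

## V. Proofs

### A. Proof of Theorem IV.1

We cut the circle into cells. The eigenvector is controlled by the cells on which $M$ almost attains its norm, and the next lemma will show that there are few of them.

**Lemma V.1.** *Let $x$ be Gaussian, $r\ge2$ and $0\le\theta\le1/(2r)$. Let $x'$ be obtained by multiplying $n$ fixed entries of $x$ by $\sqrt{1+\theta}$. Then every measurable set $S$ satisfies*

$$\mathbb P(x'\in S)\le e^{nr\theta^2/2}\,\mathbb P(x\in S)^{1-1/r}.$$

*Proof:* See Appendix A. ∎

Put $r=\log(1/\tau)$ and $\ell=\lceil KR^{4/3}r\rceil$, where $K$ is large and depends only on $p$. Note that $\ell\ge K\log N$, since $r+\log y\le ry$ for $r,y\ge1$. We may assume $N\ge10\ell$, as otherwise the claim is trivial.

Partition $\mathbb Z_N$ into consecutive cells $J_a$ with lengths in $[\ell,2\ell)$. There are at most $e^r$ cells. Let $m_a=\|u_{J_a}\|$, and let $\sigma_a$ be the norm of the principal submatrix of $M$ on $J_{a-1}\cup J_a\cup J_{a+1}$. Let $\sigma=\|M\|$ and $\zeta=17\cdot288\,R^2/\ell^2$. Call the cell $a$ *resonant* if $\sigma_a>(1-\zeta)\sigma$, and let $\nu$ be the number of resonant cells.

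*Step 1: the resonant cells control $u$.* This step is deterministic, so after changing the sign of $M$ we may assume $Mu=\sigma u$. Let $\chi$ be the diagonal matrix with entries $(1-2\operatorname{dist}(n,J_a)/\ell)_+$.

With respect to a partition into intervals with lengths in $[R,2R)$, the matrix $M$ is cyclically block tridiagonal. On two adjacent intervals, $\chi$ is within $4R/\ell$ of a constant. Each block of the commutator $[\chi,M]$ therefore has norm at most $8\sigma R/\ell$, and $\|[\chi,M]\|\le24\sigma R/\ell$. Repeating the argument gives $\|[\chi,[\chi,M]]\|\le576\,\sigma R^2/\ell^2$.

The double commutator is supported on $J_{a-1}\cup J_a\cup J_{a+1}$, so

$$(\sigma-\sigma_a)m_a^2\le\sigma\|\chi u\|^2-u^*\chi M\chi u=\tfrac12u^*[\chi,[\chi,M]]u\le\frac{\zeta\sigma}{17}\,(m_{a-1}^2+m_a^2+m_{a+1}^2).$$

For a non-resonant cell this implies $4m_a\le m_{a-1}+m_{a+1}$. Such cells thus contribute at most half of $\sum_am_a$. By Cauchy–Schwarz on the resonant cells, $\sum_am_a\le2\sqrt\nu$, and

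$$|u^*x|^2\le4\nu\max_a\|x_{J_a}\|^2.\tag{V.1}$$

*Step 2: there are few resonant cells.* The number $\sigma_a$ depends only on $x$ in the five cells $J_{a-2},\dots,J_{a+2}$. Color the cells greedily with nine colors, so that these neighborhoods are disjoint within each color. Let $S_a$ be the set of signals for which $\sigma_a>\sigma_b$ for all other cells $b$ of the same color. Within each color the sets $S_a$ are disjoint.

Define $\theta$ by $(1+\theta)^{p/2}=(1-\zeta)^{-1}$, and multiply $x$ by $\sqrt{1+\theta}$ on the five cells around $a$. This divides $\sigma_a$ by $1-\zeta$ and leaves the other $\sigma_b$ of that color unchanged. If $a$ was resonant, the new signal belongs to $S_a$.

For large $K$ we have $\theta\le C_pR^2/\ell^2$, and hence $r\theta\le1/2$ and $5\ell r\theta^2\le1$. Lemma V.1, with $n\le10\ell$, gives

$$\mathbb P(a\text{ is resonant})\le e\,\mathbb P(x\in S_a)^{1-1/r}.$$

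By Hölder's inequality, the sum of $\mathbb P(x\in S_a)^{1-1/r}$ over one color is at most $(e^r)^{1/r}=e$. Therefore $\mathbb E\nu\le9e^2$.

Finally, chi-squared tail bounds give $\|x\|^2\ge N/2$ and $\max_a\|x_{J_a}\|^2\le4\ell$, except with probability $(N+1)e^{-c\ell}\le2/N$. By (V.1), the expectation in the theorem is at most $C\ell/N\le C_p\tau r$. ∎

### B. Proof of Theorem IV.2

The following notation is used in all remaining proofs. Put $b=\lceil W/8\rceil$ and partition $\mathbb Z_N$ into consecutive *blocks* $I_k$ with lengths between $b$ and $2b-1$. Let $I_k^+$ be the union of the blocks $I_{k'}$ with $|k'-k|\le8$. It contains every index at distance less than $W$ from $I_k$. The *frames* are the intervals $\Phi_m=\{m-W+1,\dots,m\}$. Each set $I_k\cup I_{k+1}$ lies in at least $W/4$ frames.

For a real vector $h$, define

$$\bar h_k=\frac{(\rho h)(I_k)}{\rho(I_k)},\qquad P_k=\sum_{n\in I_k}\rho_n(h_n-\bar h_k)^2,\qquad \mathcal O_k(h)=P_k+W(\bar h_{k+1}-\bar h_k)^2.$$

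If $x$ is $\frac1{16}$-balanced, then $W/16\le\rho(I_k)\le2W$ and $\|x\|^2\asymp N$. In that case

$$W\mathcal O_k(h)\le C\sum_{i\in I_k,\;j\in I_{k+1}}\rho_i\rho_j(h_i-h_j)^2,\tag{V.2}$$

$$\sum_{n\in I_k^+}\rho_n(h_n-\bar h_k)^2\le C\sum_{|k'-k|\le8}\mathcal O_{k'}(h).\tag{V.3}$$

Indeed, the sum in (V.2) equals $\rho(I_{k+1})P_k+\rho(I_k)P_{k+1}+\rho(I_k)\rho(I_{k+1})(\bar h_{k+1}-\bar h_k)^2$, and (V.3) follows from the triangle inequality. Summing (V.2) gives $\sum_k\mathcal O_k(h)\le C\mathcal E(h)$.

For $W\le\ell\le N$, set

$$F(\ell)=W\|A\xi\|_\infty+\max_{|I|\le3\ell}|q(I)|,$$

where the maximum is over intervals.

**Lemma V.2.** *If $x$ is $\frac1{16}$-balanced, then for all real $h,h'$,*

$$\Big|\sum_nq_nh_nh_n'\Big|\le CF(\ell)\left(\frac{\|h\|_\rho\|h'\|_\rho}{\ell}+\frac{\|h\|_\rho\sqrt{\mathcal E(h')}+\|h'\|_\rho\sqrt{\mathcal E(h)}}{W}\right).$$

*Proof:* See Appendix B. ∎

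**Lemma V.3.** *Let $x$ be Gaussian and $\delta=C_0\sqrt{\log N/W}$, where $C_0$ is a large absolute constant. Suppose that $\delta\le1/16$. There is an event $\mathcal G$, determined by $\rho$ and of probability at least $1-N^{-2}$, on which $x$ is $\delta$-balanced and every interval $I$ satisfies*

$$|q(I)-(A\xi)(I)|\le C(1+|I|/W)\log N.$$

*Moreover, $\mathbb E[1_{\mathcal G}F(\ell)^2]\le C\ell\log(eN/\ell)+C(\ell\log N/W)^2$ for $W\le\ell\le N$.*

*Proof:* See Appendix C. ∎

Suppose that $x$ is $\frac1{16}$-balanced, and let $\alpha=x_0^Tx/\|x\|^2\in(0,1]$. Then

$$d^2(x_0,x)=\|v-1\|_\rho^2=2(1-\alpha)\|x\|^2\le2(1-\alpha^2)\|x\|^2=2\min_t\|v-t\|_\rho^2\le C\frac{N^2}{W^2}\mathcal E(v).$$

In the last step we took $t=\bar v_1$ and applied Cauchy–Schwarz along the at most $8N/W$ blocks.

By (III.2) and $\Gamma\ge0$, we have $\mathcal E(v)\le\sum_nq_n(v_n-1)(v_n+1)$. Lemma V.2 with $\ell=N$, combined with the last display, bounds this by $CF(N)\|x\|\sqrt{\mathcal E(v)}/W$. Therefore

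$$\frac{d(x_0,x)}{\|x\|}\le C\,\frac{NF(N)}{W^2}.\tag{V.4}$$

*Part (a).* Since $d^2(x_0,x)\le2\|x\|^2$, we may assume that $W\ge N^{3/4}$ and that $N$ is large. Lemma V.3 then gives $\mathbb E[1_{\mathcal G}F(N)^2]\le CN$. The claim follows from (V.4), because $N^{-2}\le N^3/W^4$.

*Part (b).* Normalize $\|x\|^2=N$ and put $\beta=B-1$. For the upper bound we may assume $\beta\le W^2/(16N^2)$. Since $\sum\xi_n=0$ and $\xi_n\le\beta$, every set $I$ has $|\xi(I)|\le\beta N\le W/16$. Moreover $\sum|q_n|\le B\sum|\xi_n|\le4\beta N$. Thus $F(N)\le5\beta N$, and (V.4) applies.

For the lower bound, let $\beta'=\min\{\beta,W^2/N^2\}$, $\phi_n=\cos(2\pi n/N)$ and $\rho=1+\beta'\phi$. We have $A\phi=a\phi$ with $a\ge2/\pi$ and $0\le1-a\le CW^2/N^2$. Also $|\lambda-1|\le\beta'$. Pairing (III.1) with $\phi$ gives

$$a\beta'\sum_nv_n\phi_n^2=(\lambda-a)\sum_n(v_n-1)\phi_n.$$

Write $t=d(x_0,x)/\|x\|$, so that $\sum|v_n-1|\le2Nt$. Then $a\beta'(1/2-2t)\le CtW^2/N^2$, and hence $t\ge c\beta'N^2/W^2$. ∎

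### C. Proof of Theorem IV.3

For a vector $h$ with positive block means, define its relative oscillation by

$$\omega_k(h)=\sqrt{\mathcal O_k(h)/W}\,\big/\,\bar h_k .$$

The first lemma controls this quantity for positive solutions, including where they are very small.

**Lemma V.4.** *Let $x$ be $\frac1{16}$-balanced. Suppose that $w>0$ and $A(\rho w)=\mu w$, where the vector $\mu$ has entries in $[1/2,2]$. Then:*

*(a) $w_n\asymp\bar w_k$ for $n\in I_k^+$;*

*(b) $W\sum_k\omega_k(w)^2\asymp\sum_n\rho_n(\mu-A\rho)_n$;*

*(c) if $\mu\le A\rho+\gamma$ with $0<\gamma\le1$, then $\omega_k(w)^2\le C\sqrt\gamma$ for all $k$.*

*Proof:* See Appendix D. ∎

The second lemma relates oscillation to phase error.

**Lemma V.5.** *(a) If $x$ is $\frac1{16}$-balanced and $0<\bar h_k\asymp\bar h_{k+1}$ for all $k$, then*

$$d_{\rm ph}^2(xh)\le C\,\frac WN\sum_k\omega_k(h)^2.$$

*(b) Let the window be rectangular. Fix any $\rho>0$ and $h>0$, and give $x$ independent uniform signs. Let $\vartheta_m$ be the angle between the restrictions of $x$ and $xh$ to $\Phi_m$. Then*

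$$\mathbb E_{\rm signs}\,d_{\rm ph}^2(xh)\ge\frac{c}{W\|x\|^2}\sum_m\rho(\Phi_m)\sin^2\vartheta_m.$$

*Proof:* See Appendix E. ∎

*Step 1: the noiseless case.* The envelope does not depend on the signs of $x$. By Lagrange's identity, its angles satisfy

$$\rho(\Phi_m)\sin^2\vartheta_m=\frac{\sum_{i,j\in\Phi_m}\rho_i\rho_j(v_i-v_j)^2}{2\sum_{n\in\Phi_m}\rho_nv_n^2}.$$

Let $x$ be $\frac1{16}$-balanced. By (V.2) and Lemma V.4(a), each $k$ with $I_k\cup I_{k+1}\subset\Phi_m$ contributes at least $cW\omega_k(v)^2$ to this expression. Each $k$ does so for at least $W/4$ frames. Lemma V.4(b) gives $(W/N)\sum_k\omega_k(v)^2\asymp\Gamma$. Hence Lemma V.5 yields

$$d_{\rm ph}^2(x_0)\le C\Gamma,\qquad \mathbb E_{\rm signs}\,d_{\rm ph}^2(x_0)\ge c\Gamma,\tag{V.5}$$

where the second bound is for the rectangular window.

For a proper interval $J$ of length $\ell$, the *tent* $\phi_n=\operatorname{dist}(n,J^c)/\ell$ satisfies

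$$\|\phi\|^2\asymp\ell,\qquad \phi^TA\phi=\|\phi\|^2-\tfrac12\sum_{i,j}A_{ij}(\phi_i-\phi_j)^2\ge\|\phi\|^2-W^2/\ell.\tag{V.6}$$

To prove the converse part of the theorem, take $\rho=1+\delta/2$ on an interval of length $\lfloor N/2\rfloor$ and $\rho=1$ elsewhere. This profile is $\delta$-balanced. The Rayleigh quotient at $x\phi$ gives $\lambda\ge(1+\delta/2)(1-CW^2/N^2)$, whereas $\rho^TA\rho\le\|\rho\|^2\le(1+\delta/3)\|x\|^2$. Thus $\Gamma\ge\delta/12$ in the stated range, and (V.5) supplies suitable signs.

*Step 2: a self-improving estimate.* The perturbation destroys the positivity used above. We restore it by local averaging. Put $\gamma=\delta+\eta$ and $M_t=(X_0+t\Delta)/D$ for $0\le t\le1$. The largest eigenvalue $\lambda_t$ of $M_t$ satisfies $|\lambda_t-1|\le\gamma$. For a small absolute constant $\kappa\le1/2$, define the open cone

$$\mathcal U=\{xh:\ \bar h_k>0\text{ and }\mathcal O_k(h)<\kappa^2W\bar h_k^2\text{ for all }k\}.$$

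A nonzero $xh$ in the closure $\overline{\mathcal U}$ still has positive block means. Indeed, $\bar h_k=0$ would force $h=0$ on $I_k$ and $\bar h_{k+1}=0$, and so on around the circle.

We claim that if $0\ne z=xh\in\overline{\mathcal U}$ and $M_tz=\lambda_tz$, then

$$\max_k\omega_k(h)^2\le C\sqrt\gamma,\qquad \frac WN\sum_k\omega_k(h)^2\le C\gamma.\tag{V.7}$$

To see this, write the eigenvalue equation as $\lambda_th=w+f$, where $w=A(\rho h)$ and $f_n=t(\Delta z)_n/(Dx_n)$. Neighboring means of $h$ differ by a factor of at most 2, so (V.3) gives

$$\sum_{n\in I_k^+}\rho_n(h_n-\bar h_k)^2\le C\kappa^2W\bar h_k^2.$$

By Cauchy–Schwarz, $|w_n-(A\rho)_n\bar h_k|\le C\kappa\bar h_k$ for $n\in I_k$. Fix $\kappa$ so small that this implies $\bar h_k/2\le w_n\le2\bar h_k$. In particular, $w>0$.

Since $\Delta$ is banded,

$$\sum_{n\in I_k}\rho_nf_n^2\le\eta^2\|z_{I_k^+}\|^2\le C\eta^2W\bar h_k^2.\tag{V.8}$$

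Another use of Cauchy–Schwarz gives $|A(\rho f)|\le C\eta w$ entrywise. It follows that

$$A(\rho w)=\lambda_tw-A(\rho f)=\mu w,\qquad \|\mu-A\rho\|_\infty\le C\gamma.$$

For small $c_0$, Lemma V.4 now gives (V.7) with $w$ in place of $h$. The function $\sqrt{\mathcal O_k}$ is a seminorm, and (V.8) implies $\mathcal O_k(f)\le C\eta^2W\bar h_k^2$. Hence $\omega_k(h)\le C(\omega_k(w)+\eta)$, which proves the claim.

Choose $c_0$ so small that (V.7) implies $z\in\mathcal U$.

*Step 3: continuation.* Let $T$ be the set of $t\in[0,1]$ for which the real eigenspace of $\lambda_t$ meets $\mathcal U$. Lemma V.4(c), applied to the envelope, shows that $0\in T$. By compactness of the unit sphere and Step 2, $T$ is closed.

Let $t\in T$. By Step 2, the intersection of $\mathcal U$ with the unit sphere of the eigenspace is both open and closed in that sphere. It is nonempty, and it cannot contain both $z$ and $-z$. The sphere is therefore disconnected, so $\lambda_t$ is simple. Its eigenvector then varies continuously near $t$, so $T$ is also open.

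Thus $T=[0,1]$. At $t=1$, the bound (V.7) and Lemma V.5(a) complete the proof. ∎

### D. Proof of Theorem IV.4

If $W/\log N\to\infty$, then Theorem IV.3 and Lemma V.3 give

$$\mathbb E\,d_{\rm ph}^2(x_0)\le C\sqrt{\log N/W}+2N^{-2}\to0.$$

This is the sufficiency in (a). For the remaining claims, put $\Lambda=\log(N/W^{4/3})$ and $\varepsilon=(\Lambda/W)^{2/3}$.

**Lemma V.6.** *If $x$ is Gaussian, $W\to\infty$ and $\Lambda\to\infty$, then $\lambda\ge1+c\min\{\varepsilon,1\}$ with probability tending to one.*

*Proof:* See Appendix F. ∎

*Part (b).* Here $\Lambda\to\infty$ and $\varepsilon\to0$. Moreover,

$$N^{-1/2}+\frac{\log N}{W}=o(\varepsilon).\tag{V.9}$$

For the first term, note that $\varepsilon\sqrt N=\Lambda^{2/3}e^{\Lambda/2}$. For the second, note that $\varepsilon W/\log N=\Lambda^{2/3}W^{1/3}/\log N$, and that either $\Lambda\ge\frac13\log N$ or $W\ge\sqrt N$.

By (III.2), Lemma V.3 and (V.9),

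$$\mathbb E\big[1_{\mathcal G}\,|\Gamma-(\lambda-1)|\big]\le\frac CN\,\mathbb E\Big|\sum_n\xi_n\Big|+C\frac{\log N}W=o(\varepsilon).\tag{V.10}$$

Lemma V.6 therefore shows that $\Gamma\ge c\varepsilon$ with probability tending to one. Given $\rho$, the signs of $x$ are independent and uniform, so (V.5) gives the lower bound.

For the upper bound, insert Lemma V.2 with $h=h'=v$ into (III.2), and maximize over the value of $\mathcal E(v)$. On $\mathcal G$ this gives

$$\lambda-1\le C\big(F(\ell)/\ell+F(\ell)^2/W^2\big).$$

Take $\ell=W/\sqrt\varepsilon=W^{4/3}\Lambda^{-1/3}$, which lies in $[W,N]$ for large $N$. Then $\log(eN/\ell)\le C\Lambda$ and $\ell\Lambda=\ell^2\varepsilon^2=W^2\varepsilon$. Lemma V.3 and (V.9) yield $\mathbb E[1_{\mathcal G}F(\ell)^2]\le CW^2\varepsilon$. Together with (V.10), this gives $\mathbb E[1_{\mathcal G}\Gamma]\le C\varepsilon$. Now apply (V.5). The complement of $\mathcal G$ contributes at most $2N^{-2}$.

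*Necessity in (a).* Suppose that $\mathbb E\,d_{\rm ph}^2(x_0)\to0$ along a subsequence on which $W=O(\log N)$. Passing to a further subsequence, we may assume that $W$ is constant or tends to infinity.

For any deterministic interval $I$ with $W/3\le|I|\le W$, the ratio $\rho(I)/W$ is bounded away from zero and infinity in probability. Also $\|x\|^2/N\to1$. Lemma V.5(b) and shift invariance thus imply that the angles $\vartheta_m$ of the envelope, which share one law, tend to zero in probability.

Consider the five frames $\Phi_{s\lceil W/2\rceil}$ with $|s|\le2$. Consecutive ones overlap in at least $W/3$ indices. Their union $\Omega$ contains all indices at distance less than $W$ from $\Phi_0$. Let $y_m$ be the $\rho$-weighted mean of $v$ on $\Phi_m$, and rescale $v$ so that $y_0=1$. We have

$$\sum_{n\in\Phi_m}\rho_n(v_n-y_m)^2=\rho(\Phi_m)\,y_m^2\tan^2\vartheta_m.$$

Comparing consecutive frames on their overlap shows that all five means tend to one in probability. Consequently $W^{-1}\sum_\Omega\rho_n|v_n-1|\to0$ in probability. Averaging (III.1) over $\Phi_0$ with weights $\rho_n$ gives

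$$\lambda\le\max_{n\in\Phi_0}(A\rho)_n+o_{\mathbb P}(1).$$

If $W$ is constant, the right side is bounded in probability, whereas $\lambda\ge\max_n\rho_n/D\to\infty$. If $W\to\infty$, the right side tends to one by Kolmogorov's maximal inequality. But then $\Lambda\sim\log N$, so $\varepsilon$ is bounded away from zero, and Lemma V.6 keeps $\lambda$ away from one. Both cases are contradictory. ∎

## VI. Discussion

For real Gaussian signals, the LS initialization is accurate far beyond the range covered in [1], down to windows of length about $N^{3/4}$. No dominant eigenvector of a $W$-local matrix of fixed positive degree improves this exponent. Below that length the eigenvector loses its correlation with the signal, yet it remains locally proportional to the signal as long as $W\gg\log N$. This suggests running one Griffin–Lim iteration before minimizing the ER. It may also contribute to the advantage of NCPC for short windows reported in [1], although our asymptotic results do not establish that for the small instances tested there.

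Our results concern starting points. They do not show that gradient descent from $x_0$ fails, or that NCPC converges to the exact signal. Theorem IV.1 allows any hop size, but it does not directly cover the interpolation scheme of [1] for larger hops, whose pseudo-inverses need not be local. Finally, the continuation argument in Theorem IV.3 uses the fact that the unit sphere of a real line is disconnected. A version for complex signals would have to allow the global phase to drift along the signal.

## Appendix

### A. Proof of Lemma V.1

Let $f$ be the density of the law of $x'$ with respect to that of $x$. A Gaussian integral gives

$$\log\mathbb Ef(x)^r=-\frac n2\Big[(r-1)\log(1+\theta)+\log\big(1-(r-1)\theta\big)\Big]\le\frac{nr^2\theta^2}2.$$

Here we used $\log(1+\theta)\ge\theta-\theta^2/2$ and $-\log(1-y)\le y+y^2$ for $0\le y\le1/2$. Now apply Hölder's inequality to $\mathbb E[f1_S]$. ∎

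### B. Proof of Lemma V.2

Replacing a vector by its block means is an orthogonal projection for $\|\cdot\|_\rho$, and it moves $h$ by at most $C\sqrt{\mathcal E(h)}$. Since $|q_n|\le\rho_nF(\ell)/W$, making this replacement in $h$ and $h'$ changes the sum by at most the claimed bound.

It remains to bound $\sum_kq(I_k)y_k$, where $y_k=\bar h_k\bar h_k'$. Group consecutive blocks into cells with lengths in $[\ell,3\ell]$. Each cell has at least $\ell/W$ blocks. Summation by parts bounds its contribution by

$$F(\ell)\Big(|y_{\rm last}|+\sum|y_{k+1}-y_k|\Big)\le F(\ell)\Big(\frac W\ell\sum|y_k|+2\sum|y_{k+1}-y_k|\Big),$$

with sums taken within the cell. Sum over the cells and apply Cauchy–Schwarz, using

$$W\sum_k\bar h_k^2\le C\|h\|_\rho^2,\qquad W\sum_k(\bar h_{k+1}-\bar h_k)^2\le C\mathcal E(h),$$

and the same bounds for $h'$. ∎

### C. Proof of Lemma V.3

Bernstein's inequality [12, Section 2.8] states that

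$$\mathbb P\Big(\Big|\sum a_n\xi_n\Big|>t\Big)\le2\exp\big(-c\min\{t^2/\|a\|^2,\ t/\|a\|_\infty\}\big).$$

A union bound over intervals shows that $x$ is $\delta$-balanced except with probability $N^{-3}$.

Next, $q-A\xi=\xi\,(A\xi)$. For an interval $I$ with $|I|\le W$,

$$\sum_{n\in I}\xi_n(A\xi)_n=\frac{\xi(I)^2}D+\sum_{n\in I}a_n\xi_n,\qquad a=A(\xi1_{I^c}).$$

For balanced $x$, the first term is at most $\delta^2W$, and $\max_I|a_n|\le2\delta$. The vector $a$ is independent of $\xi_I$. Given any $a$ with $\max_I|a_n|\le2\delta$, Bernstein's inequality bounds the second term by $C\delta^2W\le C\log N$, except with probability $N^{-5}$. Let $\mathcal G$ be the event that $x$ is balanced and all these bounds hold. Splitting longer intervals into pieces proves the first assertion.

Let $\Xi=\max_{|I|\le3\ell}|\xi(I)|$. The sum $(A\xi)(I)$ is an average of sums of $\xi$ over translates of $I$, and $W\|A\xi\|_\infty\le\Xi$. On $\mathcal G$ we therefore have $F(\ell)\le2\Xi+C\ell\log N/W$.

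Cut the circle into $O(N/\ell)$ intervals of length comparable to $\ell$. Then $\Xi$ is at most a constant times the largest absolute partial sum within one of them. Doob's inequality for the exponentials of these partial sums gives

$$\mathbb P(\Xi>t)\le C(N/\ell)\exp(-c\min\{t^2/\ell,\ t\}).$$

Since $\ell\ge W\ge\log N$, integration yields $\mathbb E\,\Xi^2\le C\ell\log(eN/\ell)$. ∎

### D. Proof of Lemma V.4

For $n\in I_{k-1}\cup I_k\cup I_{k+1}$, positivity gives

$$2w_n\ge (A(\rho w))_n\ge\rho(I_k)\bar w_k/D\ge c\bar w_k.$$

In particular, neighboring block means are comparable. For $n\in I_k$ we then have $w_n\le2(\rho w)(I_k^+)/D\le C\bar w_k$. This proves (a).

For a real vector $\chi$, multiply the $i$th equation by $\chi_i^2\rho_i/w_i$, sum over $i$, and symmetrize. The result is the ground state representation

$$\frac12\sum_{i,j}A_{ij}\rho_i\rho_j\frac{(\chi_iw_j-\chi_jw_i)^2}{w_iw_j}=\mathcal E(\chi)+\sum_n\chi_n^2\rho_n(\mu-A\rho)_n.$$

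For $\chi=1$, the left side is comparable to $W\sum_k\omega_k(w)^2$ by (a), (V.2) and (V.3). This proves (b).

For (c), take $\chi_n=(1-\sqrt\gamma\operatorname{dist}(n,I_k\cup I_{k+1})/W)_+$. The sum of $\rho$ over its support is at most $CW/\sqrt\gamma$, and $|\chi_i-\chi_j|\le\sqrt\gamma$ when $|i-j|<W$. The right side is thus at most $CW\sqrt\gamma$. On the left, the terms with $i\in I_k$ and $j\in I_{k+1}$ contribute at least $cW\omega_k(w)^2$. ∎

### E. Proof of Lemma V.5

*(a)* All complex numbers $a,b$ satisfy $\big||a|\operatorname{phase}(b)-a\big|\le2|a-b|$. Dividing the $m$th row of $V(xh)$ by a positive number does not change its phases. Divide it by $\bar h_{k(m)}$, where $m\in I_{k(m)}$. Parseval's identity gives

$$d_{\rm ph}^2(xh)\le\frac4{\|g\|^2\|x\|^2}\sum_{m,n}g_{m-n}^2\,\rho_n\Big(\frac{h_n}{\bar h_{k(m)}}-1\Big)^2\le\frac4{\|x\|^2}\sum_k\sum_{n\in I_k^+}\rho_n\Big(\frac{h_n}{\bar h_k}-1\Big)^2.$$

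Now use (V.3) and the comparability of neighboring means.

*(b)* Both arrays in Definition II.1 are conjugate symmetric in frequency, so the minimum is attained at $\varphi\in\{0,\pi\}$.

Fix a frame with angle $\vartheta>0$, and let $a,b$ be the restrictions of $x,xh$ to it, normalized to unit length. Write $b=a\cos\vartheta+a'\sin\vartheta$, where $a'$ is a unit vector orthogonal to $a$. If $s$ is the vector of signs, then $a=s\alpha$ and $a'=s\alpha'$ for fixed orthonormal vectors $\alpha,\alpha'$.

Let hats denote unnormalized DFTs at a uniformly random frequency $k$, and put

$$T=\operatorname{Im}\big(\widehat{a'}\,\overline{\hat a}\big)=\sum_{i<j}s_is_j(\alpha_i'\alpha_j-\alpha_j'\alpha_i)\sin\frac{2\pi k(j-i)}N,$$

with indices ordered along the frame. Since $0<2(j-i)<N$, orthogonality of the products $s_is_j$ and Lagrange's identity give $\mathbb ET^2=1/2$. Khintchine's inequality [12] bounds the eighth moments of $\hat a$ and $\widehat{a'}$ by a constant, so $\mathbb ET^4\le C$. Hölder's inequality then gives $\mathbb E|T|\ge c$.

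Pointwise, we have

$$|T|\sin\vartheta=\big|\operatorname{Im}(\hat b\,\overline{\hat a})\big|\le|\hat b|\,\min_\pm\big||\hat a|\operatorname{phase}(\hat b)\pm\hat a\big|.$$

Since $\mathbb E|\hat b|^2=1$, Cauchy–Schwarz shows that the minimum has mean square at least $c\sin^2\vartheta$. Multiply by $N\rho(\Phi_m)$, sum over $m$, and divide by $\|Vx\|_F^2=NW\|x\|^2$. ∎

### F. Proof of Lemma V.6

Let $\varepsilon'=\min\{\varepsilon,1\}$, $\ell=\lceil KW/\sqrt{\varepsilon'}\rceil$ and $s=\varepsilon'/K$, where $K\ge8$ is a large absolute constant. For large $N$,

$$\frac{W^2}{\ell^2}\le\frac sK,\qquad \frac{\min\{\Lambda,W\}}K\le\ell s^2\le\frac{2\Lambda}K,\qquad \ell\le2KW^{4/3}.$$

In particular, $\ell^{-1/2}=o(s)$.

Let $J$ be an interval of length $\ell$ and let $\phi$ be its tent. The Rayleigh quotient of $X_0/D$ at $x\phi$ is

$$Q_J=\frac{\sum_{i,j}A_{ij}\rho_i\rho_j\phi_i\phi_j}{\sum_n\rho_n\phi_n^2}\le\lambda.$$

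Expanding $\rho=1+\xi$ shows that the numerator has mean at least $\phi^TA\phi$ and variance at most $C\ell$. The denominator and $\rho(J)$ have means $\|\phi\|^2$ and $\ell$, and variances at most $2\ell$. By (V.6) and Chebyshev's inequality, with probability at least $1/2$,

$$G_J:=\frac{\ell\,Q_J}{\rho(J)}\ge1-C\Big(\frac{W^2}{\ell^2}+\ell^{-1/2}\Big)\ge1-\frac s4.$$

The variable $G_J$ depends only on the direction of $x_J$, so it is independent of $\rho(J)=\|x_J\|^2$. Lemma V.1, with $r=2$ and $\theta=s$, gives

$$\mathbb P\big(\rho(J)\ge(1+s)\ell\big)\ge e^{-2\ell s^2}\,\mathbb P\big(\rho(J)\ge\ell\big)^2\ge ce^{-\Lambda/2}.$$

Hence $Q_J\ge(1+s)(1-s/4)\ge1+s/2$ with probability at least $ce^{-\Lambda/2}$. The circle contains at least $ce^\Lambda$ disjoint intervals of length $\ell$, and their quotients are independent. With probability tending to one, at least one of them reaches $1+s/2$. ∎
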